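\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\mR}{\mathbb R}
\newcommand{\mC}{\mathbb C}
\newcommand{\mE}{\mathbb E}
\newcommand{\Id}{\mathbf I}
\newcommand{\bt}{\boldsymbol\tau}
\newcommand{\Tex}{T_{\mathrm{ex}}}
\newcommand{\Dbox}{D_{\mathrm{box}}}
\newcommand{\GD}{\Gamma_{\mathcal D}}
\newcommand{\GR}{\Gamma_{\mathcal R}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
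\newcommand{\cL}{\mathcal L}
\newcommand{\mean}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Universality of shape design in thermoelasticity\\ with temperature-dependent stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which responses to thermal cycles can be obtained by choosing the shape of a body made of one homogeneous, isotropic material. The temperature solves a quasilinear heat equation with a Robin condition, and the displacement solves the equations of thermoelasticity without mechanical loads. We prove in two and three dimensions that shape alone is universal if the tensile modulus is strictly monotone in the temperature. Every continuous, causal and time-invariant law which maps the external temperature to a displacement field, and which vanishes at rest, is reproduced to any accuracy by one fixed Lipschitz domain, uniformly on any compact family of piecewise analytic cycles. With constant material parameters, only linear laws occur. As a consequence, we find the optimal value of shape optimization problems with bounded displacement objectives under thermal uncertainty. It equals the value of ideal active control, does not depend on the material, and can jump when the temperature dependence is switched off.
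\end{abstract}

\section{Introduction}

The casing of a jet engine should follow the thermal growth of the rotor during take-off, cruise and descent. A mirror mount should not move when its surroundings warm up, while a thermal actuator should move by a prescribed amount. In each case, the desired deformation is a function of a temperature history which is not known when the part is designed. One can obtain it with sensors, a controller and motors. One can also hope that a well-chosen shape will do the same by itself. This article determines how far the second option reaches.

We work with the model of Dambrine, Harbrecht and Karnaev \cite{DHK}. The body exchanges heat with its surroundings through its free boundary, it deforms quasi-statically, and its material parameters depend on the temperature. Shape derivatives for this model are derived in \cite{DHK}. Random external temperatures are treated in \cite{HK}, and for constant parameters in \cite{DGHK}. These methods improve a given design. They do not tell us what the best designs can achieve, or whether the temperature dependence of the material changes the answer. The latter question is studied numerically in \cite{HSB}.

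For displacement objectives and bodies without mechanical loads, we answer both questions. Any body reacts causally, reacts to a delayed cycle with the same delay, and does not move before it is heated or cooled. We show that there is no other restriction as soon as the tensile modulus is strictly monotone in the temperature, however small its slope is. A single passive body can then imitate any continuous law, with arbitrary nonlinearity, memory and spatial nonlocality. For constant parameters, in contrast, every body responds linearly.

The closest earlier result is the theorem of Camar-Eddine and Seppecher \cite{CS}, who determined all static linear responses of three-dimensional elastic composites of unbounded contrast. Linear responses of spring networks are characterized in \cite{MS,GMO}. From these works we borrow the plan of first building a truss and then a continuum. Two materials and void are known to produce extreme thermal expansion coefficients \cite{Lakes,ST}, and thermal actuators made of one material are designed numerically in \cite{Sig}. The approximation of operators with memory by filters and polynomials goes back to Boyd and Chua \cite{BC}. It has been applied to mass-spring systems in \cite{Hauser}, where the nonlinear read-out is supplied from outside; see also \cite{LRM} for abstract oscillators. We know of no earlier universality theorem for the shapes of a given thermoelastic material.

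In our setting, no component can be postulated. Every part of the body is heated by the surroundings, and every lever expands. Thin parts have no memory, and there is only limited room for thick ones. The proof uses small balls to store the history and trusses to add and amplify displacements. The expansion of the trusses is cancelled exactly by duplication. Products are formed by microscopic springs which take on the temperature of the ball on which they stand.

Section~\ref{sec:problem} contains the model and the main results. Small balls are studied in Section~\ref{sec:balls}. In Section~\ref{sec:truss}, we prove universality for trusses. In Section~\ref{sec:domain}, we turn trusses into domains and complete the proofs. Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}

\subsection{Notation}

Let $\Dbox\subset\mR^d$, $d\in\{2,3\}$, be bounded, open and connected. The support $\Gamma\subset\partial\Dbox$ is a nonempty open piece of a hyperplane, and $\Dbox$ coincides with a half-space near each point of $\Gamma$. A connected Lipschitz domain $D\subset\Dbox$ is \emph{admissible} if $\GD:=\partial D\cap\Gamma$ has positive surface measure. We put $\GR:=\partial D\setminus\GD$. The mean of $f$ over a set $S$ is denoted by $\mean fS$.

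The initial temperature is normalized to zero, and all temperatures lie in a compact interval $I\ni0$. The heat capacity $\rho$, the conductivity $k$, Young's modulus $E$ and the expansion coefficient $\alpha$ are positive functions in $C^1(I)$. Poisson's ratio $\nu\in C^1(I)$ has values in $(-1,1/2)$, and $\beta>0$ is the heat transfer coefficient. We extend $\rho$ and $k$ to $\mR$ with positive lower and upper bounds.

Let $\lambda,\mu$ be the Lam\'e parameters, $\mC(T)\xi=2\mu(T)\xi+\lambda(T)(\tr\xi)\Id$, and $e(u)=(\nabla u+\nabla u^\top)/2$. The stress tensor of \cite{DHK} is
\[
\sigma(T,u)=\mC(T)\big(e(u)-a(T)\Id\big),\qquad
a(T):=\frac{3\lambda(T)+2\mu(T)}{d\lambda(T)+2\mu(T)}\,\alpha(T)\,T .
\]
Note that $a(T)/T$ lies between two positive constants. The \emph{tensile modulus} $Y$ is defined by $1/Y=\mC^{-1}(\bt\otimes\bt):(\bt\otimes\bt)$ for a unit vector $\bt$. Thus $Y=E$ if $d=3$, and $Y=E/(1-\nu^2)$ if $d=2$.

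\subsection{Governing equations}

The temperature $T_D$ and the displacement $u_D$ of an admissible domain solve
\begin{equation}\label{eq:heat}
\left\{\begin{aligned}
\rho(T)\partial_tT-\dv\big(k(T)\nabla T\big)&=0&&\text{in }(0,t_f)\times D,\\
k(T)\nabla T\cdot n&=\beta(\Tex-T)&&\text{on }(0,t_f)\times\GR,\\
T&=0&&\text{on }(0,t_f)\times\GD\text{ and at }t=0,
\end{aligned}\right.
\end{equation}
and, at each time and in the weak sense,
\begin{equation}\label{eq:elast}
\dv\sigma(T,u)=0\ \text{ in }D,\qquad \sigma(T,u)n=0\ \text{ on }\GR,\qquad u=0\ \text{ on }\GD .
\end{equation}

\begin{definition}
A \emph{cycle} is a Lipschitz function $\Tex:[0,t_f]\times\overline{\Dbox}\to I$ with $\Tex(0,\cdot)=0$ which is piecewise analytic in the following sense. Almost every point of $\Dbox$ lies in an open ball $O$ on which there are real analytic functions $0=t_0<t_1<\dots<t_n=t_f$ such that the restriction of $\Tex$ to each band $\{(t,x):x\in O,\ t_{i-1}(x)\le t\le t_i(x)\}$ extends analytically to a neighborhood of the band.
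\end{definition}

This allows for switches between operating modes, for moving fronts and for finite element functions, and hence for the random cycles used in the experiments of \cite{HK}. Throughout, $\cK$ is a set of cycles which is compact in the supremum norm. The number of pieces need not be bounded on $\cK$.

We recall some standard facts about \eqref{eq:heat}. With $z=K(T):=\int_0^Tk$ and $b(z):=\int_0^T\rho$, the equation becomes $\partial_tb(z)=\Delta z$, and the Robin condition becomes $\partial_nz=\beta(\Tex-K^{-1}(z))$. There is a unique solution with $z\in H^1((0,t_f)\times D)$, compare \cite{AL}. Let $z,z'$ be solutions on a Lipschitz set $N$ with data $\Tex,\Tex'$. Testing their difference with $\varphi\min\{1,(z-z')_+/\varepsilon\}$ and letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:kato}
\frac{d}{dt}\int_N\big(b(z)-b(z')\big)_+\varphi+\int_N\nabla(z-z')_+\cdot\nabla\varphi
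\le\beta\int_{\partial N}(\Tex-\Tex')_+\varphi .
\end{equation}
Here, $\varphi=\varphi(x)\ge0$ is Lipschitz, and $(z-z')_+\varphi$ has to vanish on the part of $\partial N$ where one of the Robin conditions is not imposed. The same test with $\varphi=1$ yields the comparison principle between $z$ and a weak supersolution $\bar z$. The boundary inequality for $\bar z$ is only needed where $\bar z<z$. In particular, $T$ has values in $I$.

Moreover, $b(z)$ solves a uniformly parabolic equation in divergence form with bounded conormal data. It therefore satisfies local H\"older estimates up to the initial time and up to smooth parts of the Robin boundary \cite[Ch.~VI]{Lbook}. On a ball with the Robin condition on the whole sphere, $\nabla z$ is bounded \cite{L87}.

The \emph{history} of a cycle at time $t$ is the cycle
\[
h_t(t',x):=\Tex\big(\max\{t'+t-t_f,0\},x\big),\qquad 0\le t'\le t_f .
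\]
The set $\cH$ of all histories of cycles in $\cK$ is compact and contains $0$. For $h\in\cH$, we write $\bar h:=h(t_f,\cdot)$ for the present external temperature, and $T_D[h]$, $u_D[h]$ for the state at time $t_f$ generated by $h$. By \eqref{eq:kato}, these states depend continuously on $h$ in $L^2(D)$ and $H^1(D)^d$, respectively. Uniqueness implies
\begin{equation}\label{eq:causal}
u_D(t)=u_D[h_t],\qquad u_D[0]=0 .
\end{equation}
Finally, we set $\cX:=\{f\in C(\cH):f(0)=0\}$.

\subsection{Attainable responses and the shape optimization problem}

Let $\omega\subset\Dbox$ be open and nonempty, and let $U\in C(\cK\times[0,t_f]\times\overline\omega;\mR^d)$. We call $U$ \emph{attainable} if, for every $\varepsilon>0$, there are an admissible domain $D$ and an open set $\omega'\subset D\cap\omega$ such that
\begin{equation}\label{eq:attain}
|\omega\setminus\omega'|+|D\setminus\omega'|<\varepsilon,\qquad
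\sup_{\Tex\in\cK}\ \sup_{0\le t\le t_f}\|u_D(t)-U(\Tex,t,\cdot)\|_{L^2(\omega')}<\varepsilon .
\end{equation}
We emphasize that the same domain has to serve for all cycles and all times.

\begin{theorem}\label{th:main}
Let $Y$ be strictly monotone on $I$. Then $U$ is attainable if and only if $U(\Tex,t,\cdot)$ depends only on the history $h_t$ and vanishes for $h_t=0$. In this case, $D$ can be chosen such that, in addition,
\begin{equation}\label{eq:extra}
\|\sigma(T_D,u_D)(t)\|_{L^2(D)}<\varepsilon,\qquad \|T_D(t)-\Tex(t)\|_{L^\infty(\omega')}<\varepsilon
\end{equation}
for all $\Tex\in\cK$ and $t\in[0,t_f]$.
\end{theorem}

Now let $\Tex$ be a random element of $\cK$, and let $j$ be bounded and continuous on $\cK\times[0,t_f]\times\overline{\Dbox}\times\mR^d$. For $\tau>0$, we consider the problem
\begin{equation}\label{eq:opt}
\text{minimize}\quad J(D):=\mE\int_0^{t_f}\!\!\int_Dj(\Tex,t,x,u_D)\,dx\,dt\quad\text{subject to}\quad|D|\le\tau .
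\end{equation}
An ideal time-invariant controller, which observes the whole history and moves the point $x$ at will once the system has left its state of rest, achieves the cost density
\[
j_*(x):=\inf_{U\in\cX^d}\ \mE\int_0^{t_f}j\big(\Tex,t,x,U(h_t)\big)\,dt .
\]

\begin{corollary}\label{cor:value}
If $Y$ is strictly monotone on $I$, then the optimal value of \eqref{eq:opt} is
\[
\inf\Big\{\int_\omega j_*\,dx:\ \omega\subset\Dbox\text{ measurable},\ |\omega|\le\tau\Big\}.
\]
In particular, it does not depend on the material. It is unchanged if any positive bound on the $L^2$-norm of the stress, or of the von Mises stress, is added as a constraint.
\end{corollary}

\begin{example}
Let $t_f=1$ and $\tau\le|\Dbox|$, and let $\Tex=\pm t$ with equal probability. For a unit vector $c$, put $j=\min\{1,|u-tc|\}-1$. Take $E(T)=E_0(1-\gamma T)$ and all other parameters constant. For every $\gamma\in(0,1)$, the optimal value is $-\tau$, as the law $U(h)=|\bar h|\,c$ shows. For $\gamma=0$, the two cycles produce opposite displacements $\pm u$. Since $\min\{1,|u-tc|\}+\min\{1,|u+tc|\}\ge\min\{1,2t\}$, the optimal value is then at least $-5\tau/8$.
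\end{example}

\begin{remark}
It is not enough that $Y$ is nonconstant. If all parameters are even functions of $T$, then every response is odd in $\Tex$. The law for the alloy GH4099 in \cite{DHK} satisfies our assumption if the initial and external temperatures stay above $82\,^\circ$C.
\end{remark}

\begin{remark}\label{rem:loads}
The domain $D$ retains \eqref{eq:attain} under sufficiently small mechanical loads. It can also be placed next to any load-bearing part, by choosing $\Dbox$ in the free space. However, no uniform stiffness can be expected. If a load functional $l$ produces the displacement $u_l$ for the moduli $\mC(T_D)$ without thermal strain, then $l(u_D)=\int_Da(T_D)\,\mC(T_D)e(u_l):\Id$. Hence $l(u_D)^2\le C|D|\,l(u_l)$, so that large responses require a large compliance.
\end{remark}

\section{Small balls}\label{sec:balls}

In this section, $B$ is an open ball with center $x_B$ and radius $r$ whose closure lies in $\Dbox$. We denote by $T_B(t,x;h)$ the solution of \eqref{eq:heat} with $\Tex=h$ and the Robin condition on all of $\partial B$. By \eqref{eq:kato} and the H\"older estimates, $T_B[h]:=T_B(t_f,\cdot\,;h)$ depends continuously on $h\in\cH$ in $C(\overline B)$.

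\subsection{Basic estimates}

\begin{lemma}\label{lem:track}
For every $\varepsilon>0$, all sufficiently small balls satisfy $|T_B(t,x;h)-h(t,x_B)|\le\varepsilon$ on $[0,t_f]\times B$ for all $h\in\cH$.
\end{lemma}

\begin{proof}
By equicontinuity, there is a function $\psi(t)$ with $\varepsilon/2\le\psi-h(\cdot,x_B)\le3\varepsilon/4$ whose Lipschitz constant depends only on $\varepsilon$ and $\cH$. Put
\[
\bar z=K(\psi(t))+M\big(r^2-|x-x_B|^2\big).
\]
If $M=M(\varepsilon)$ is large, then $\partial_tb(\bar z)-\Delta\bar z\ge0$. If $r$ is small, then $\partial_n\bar z=-2Mr\ge-\beta\varepsilon/4\ge\beta(h-\psi)$ on $\partial B$. Thus $\bar z$ is a supersolution, which gives the upper bound. The lower bound is symmetric.
\end{proof}

For a measurable $T:B\to I$, let $v_B(T)$ be the free thermal deformation of $B$. It is the solution of $\int_B\sigma(T,v):e(\varphi)=0$ for all $\varphi\in H^1(B)^d$ which is orthogonal in $L^2$ to the infinitesimal rigid motions.

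\begin{lemma}\label{lem:free}
There are constants $\varepsilon_0,C>0$, depending only on the material, such that the following holds if $\osc T\le\varepsilon_0$. The map $T\mapsto v:=v_B(T)$ is continuous from $L^\infty(B)$ to $W^{1,8}(B)^d$, and
\[
\sup_B|v|\le Cr,\qquad \mean{|\sigma(T,v)|^2}{B}^{1/2}\le C\osc T .
\]
If $T>0$ in $B$ or $T<0$ in $B$, then $\int_B\dv v\ne0$.
\end{lemma}

\begin{proof}
By scaling, let $B$ be the unit ball. Put $T_0=\mean TB$. For the constant tensor $\mC(T_0)$, the traction problem with data in divergence form satisfies the $W^{1,8}$-estimate. This follows from \cite{ADN} by duality and interpolation, and the constant is uniform for $T_0\in I$. A Neumann series carries the estimate over to $\mC(T)$ if $\varepsilon_0$ is small. This proves the continuity and, by Morrey's inequality, the bound on $v$.

Comparing the energy of $v$ with that of $a(T_0)x$ gives $\|\sigma\|_{L^2}\le C\|T-T_0\|_{L^2}$. Linear test functions show that $\int_B\sigma=0$. Since $\dv v=d\,a(T)+\tr\sigma/(d\lambda(T)+2\mu(T))$, we obtain
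\[
\Big|\int_B\dv v-d\int_Ba(T)\Big|\le C\|T-T_0\|_{L^2}^2\le 2C\osc T\int_B|T| .
\]
If $T$ has a strict sign, then $|\int_Ba(T)|\ge c\int_B|T|>0$. The last claim follows for small $\varepsilon_0$.
\end{proof}

From now on, we fix $r_0>0$ such that $\osc T_B[h]\le\varepsilon_0/2$ whenever $r\le r_0$, and we write $v_B[h]:=v_B(T_B[h])$.

\subsection{Separation of histories}

The following lemma is the only place where analyticity is used.

\begin{lemma}\label{lem:sign}
Let $h,h'\in\cH$. Almost every $x$ with $h(\cdot,x)\ne h'(\cdot,x)$ has a neighborhood $O$ such that $T_B[h]-T_B[h']$ has no zero in $\overline B$ for every ball $B$ with $\overline B\subset O$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Two analytic functions on a ball coincide either everywhere or on a closed null set. Hence $h-h'$ is again piecewise analytic. Consider a ball from the corresponding decomposition, and the last band over it on which $h-h'$ does not vanish identically. Near the top $t=t_i(x)$ of this band, we have
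\[
h-h'=(t_i(x)-t)^m\,q(t,x),
\]
where $m\ge0$, $q$ is analytic, and $q(t_i(x),x)\ne0$ for almost every $x$. For such an $x$, possibly after exchanging $h$ and $h'$, there are a time $t_*<t_f$ and a neighborhood $O$ of $x$ with
\[
h(t_*,x)>h'(t_*,x),\qquad h\ge h'\ \text{ on }[t_*,t_f]\times O .
\]

\emph{Step 2.} Let $z,z'$ correspond to $h,h'$ on a ball $B$ with $\overline B\subset O$, and set $\zeta=b(z)-b(z')$. After shrinking $O$, Lemma~\ref{lem:track} gives $\zeta(t_*,\cdot)>0$ on $\overline B$. By comparison, $\zeta\ge0$ for $t\ge t_*$. Since $k/\rho$ is Lipschitz and $\nabla z'$ is bounded, we have
\[
\partial_t\zeta=\dv(A\nabla\zeta+\zeta F)\ \text{ in }B,\qquad (A\nabla\zeta+\zeta F)\cdot n\ge-C\zeta\ \text{ on }\partial B
\]
for $t>t_*$, where $A$, $1/A$ and $F$ are bounded and $A>0$. The identity $\int_{\partial B}\zeta\varphi=\int_B\dv(\zeta\varphi\,(x-x_B)/r)$ turns the boundary term into bounded terms of lower order. After reflection across the sphere, the weak Harnack inequality for nonnegative supersolutions \cite{Tru} applies. It yields $\zeta(t_f,\cdot)>0$ on $\overline B$.
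\end{proof}

For $S\subset\Dbox$, we write $|h|_S:=\sup_{[0,t_f]\times S}|h|$.

\begin{lemma}\label{lem:sep}
Let $S\subset\Dbox$ be open and nonempty, and let $\gamma>0$. There are finitely many balls with disjoint closures in $S$, with radii and total volume as small as we please, which have the following property. If $h,h'\in\cH$ and $|h-h'|_S\ge\gamma$, then $T_B[h]-T_B[h']$ has no zero in $\overline B$ for one of these balls.
\end{lemma}

\begin{proof}
For each $\varrho>0$, the function $x\mapsto|S\cap B_\varrho(x)|$ has a positive minimum on $\overline S$. By equicontinuity, there is thus a $c>0$ such that $\{x\in S:h(\cdot,x)\ne h'(\cdot,x)\}$ has measure at least $c$ for all pairs under consideration.

Run through a dense sequence of points of $S$, and place a small ball around each point which is not in the closure of an earlier ball. This gives balls with disjoint closures in $S$, dense union, radii tending to zero and total volume less than $c$. For a given pair, we can choose a point $x\in S$ as in Lemma~\ref{lem:sign} outside all the closed balls. Every neighborhood of $x$ contains balls of the sequence, so one of them separates the pair. Separation by a given ball is an open condition, and the pairs form a compact set. Hence finitely many balls suffice.
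\end{proof}

\section{Truss calculus}\label{sec:truss}

\subsection{Trusses and circuits}

Let $\cB$ be a finite family of balls of radii at most $r_0$ with disjoint closures in $\Dbox$. The open set $G:=\Dbox\setminus\bigcup_{\cB}\overline B$ is connected. We put $\Sigma:=\Gamma\cup\bigcup_\cB\partial B$ and denote by $n$ the unit normal on $\Sigma$ which points into $G$. Each ball has an unknown infinitesimal rigid motion $R_B$. For $p\in\partial B$, we define
\[
y_p:=T_B[h](p),\qquad u_\Sigma(p):=v_B[h](p)+R_B(p),
\]
while $y_p:=0$ and $u_\Sigma(p):=0$ for $p\in\Gamma$.

\begin{definition}
A \emph{truss} has finitely many nodes of three kinds. An \emph{anchor} has a position $p\in\Sigma$ and the displacement $u_\Sigma(p)$. A \emph{joint} has a position in $G$, a \emph{gauge} has a position in $\Sigma$, and both have an unknown displacement $\xi\in\mR^d$. The \emph{members} $m$ of the truss are of two kinds.
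\begin{itemize}
\item A \emph{bar} is a segment of positive length between two nodes, at least one of which is a joint. It lies in $G$, except that it may end transversally on $\Sigma$. Two nodes share at most one bar. If $\bt$ is its direction and $\xi_-,\xi_+$ are the displacements of its initial and final node, we set
\[
\Delta_m:=\bt\cdot(\xi_+-\xi_-),\qquad\theta_m:=\int_ma(\bar h),\qquad F_m:=\int_m\frac1{Y(\bar h)} .
\]
\item Each gauge, with position $p$ and displacement $\xi$, has a \emph{spring}, for which
\[
\Delta_m:=n\cdot\big(\xi-u_\Sigma(p)\big),\qquad\theta_m:=0,\qquad F_m:=1/Y(y_p).
\]
\end{itemize}
Let $X$ collect the unknowns $R_B$ and $\xi$. The truss is \emph{rigid} if the affine map $X\mapsto(\Delta_m)_m$ is injective. Given weights $A_m>0$, the \emph{state} $X[h]$ of a rigid truss is the minimizer of
\begin{equation}\label{eq:energy}
\sum_mA_m(\Delta_m-\theta_m)^2/F_m .
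\end{equation}
\end{definition}

For the moment, nodes may coincide and bars may overlap. This will be repaired in Section~\ref{sec:domain}.

As in Henneberg's construction of determinate frameworks, a \emph{tripod} is a new node which is connected by $d$ bars with independent directions to earlier nodes or to new anchors. The conditions $\Delta_m=\theta_m$ on these bars determine its displacement. A \emph{linkage} is a finite sequence of tripods which starts from given input joints and has all its anchors on $\Gamma$. The next lemma is a variant of the synthesis results in \cite{CS,MS,GMO}.

\begin{lemma}\label{lem:lever}
Let $N\ge0$ input joints, matrices $M_1,\dots,M_N$ and a point $x\in G\cup\Sigma$ be given. There is a linkage whose last node lies at $x$ and has the displacement $\sum_iM_iU_i+P$. Here, $U_i$ are the displacements of the inputs, and $P\in\cX^d$ does not depend on them. All tripods but the last are joints.
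\end{lemma}

\begin{proof}
Every node of a linkage has a displacement of this form, because $\theta_m\in\cX$. We only have to arrange its linear part. We call a linear map $M:(\mR^d)^N\to\mR^d$ \emph{available} at a point if it is the linear part of a node at this point in some linkage. Note that linkages can be superposed.

\emph{Step 1.} The zero map is available near $\Gamma$. If it is available on a nonempty open subset of a ball contained in $G$, then one more tripod makes it available on the whole ball. Since $G$ is connected, it is available everywhere in $G$.

\emph{Step 2.} Let $M$ be available at $x'$. Let $[x',x'']\subset G$ be a segment with direction $\bt$, and let $c\cdot\bt\ne0$. Connect $x''$ to $x'$ and to $d-1$ nearby nodes with zero linear part, in directions which span $c^\perp$. This makes
\begin{equation}\label{eq:step}
c\,(\bt\cdot M)/(\bt\cdot c)
\end{equation}
available at $x''$.

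Suppose in particular that $M=c_0\,l$ with a scalar functional $l$ and $c_0\ne0$. Let $c_2\neq0$, and let $x'''\ne x'$ lie with $x'$ in a ball contained in $G$. Choose $x''$ in this ball such that the directions $\bt_1$ of $[x',x'']$ and $\bt_2$ of $[x'',x''']$ are independent, $\bt_1\cdot c_0\ne0$ and $\bt_2\cdot c_2\ne0$. Then choose $c_1$ with $\bt_1\cdot c_1=\bt_1\cdot c_0$ and $\bt_2\cdot c_1=\bt_2\cdot c_2$. By \eqref{eq:step}, $c_1l$ is available at $x''$, and $c_2l$ at $x'''$. By repetition, $c\,l$ is available everywhere in $G$ for every $c$. Let $\cL$ be the set of functionals $l$ with the latter property. Taking $c=\bt$ in \eqref{eq:step}, we see that $\cL$ contains $\bt\cdot M$ for every $\bt$ and every map $M$ which is available somewhere in $G$.

\emph{Step 3.} Let $l_1,\dots,l_d\in\cL$ and $x\in G\cup\Sigma$. Take independent unit vectors $\bt_i$ which point from $x$ into $G$, and nodes with linear parts $\bt_il_i$ at $x+t\bt_i$ for a small $t>0$. The tripod on these nodes makes the map $M$ with $\bt_i\cdot M=l_i$ available at $x$. For $x\in G$, this and Step 2 show that $\cL$ is a vector space. It contains the components of the inputs, hence all functionals. Thus every $M$ is available at every $x$.
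\end{proof}

A \emph{circuit} is a truss which is built by finitely many of the following operations. Each of them assigns values to its new unknowns and leaves the earlier values unchanged. The values of all scalar unknowns belong to $\cX$. A ball enters the circuit when it is mounted.

\begin{description}
\item[Tripod.] Add a joint by a tripod whose bars lead to joints, to anchors on $\Gamma$, or to anchors on mounted balls.

\item[Mount.] The functionals $R\mapsto\bt\cdot R(p)$ with $p\in\partial B$ and $\bt\cdot n>0$ separate the rigid motions. We fix $d(d+1)/2$ pairs $(p_i,\bt_i)$ whose functionals form a basis, once for the unit ball, and transfer them to $B$ by translation and dilation. Connect anchors at $p_i$ by bars to existing joints at $x_i=p_i+t\bt_i$. If these joints have the displacements $U_i$, then $R_B$ is determined by
\begin{equation}\label{eq:mount}
\bt_i\cdot\big(U_i-v_B[h](p_i)-R_B(p_i)\big)=\theta_i .
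\end{equation}

\item[Divider.] Take a joint at $x$ with displacement $U$, a point $p$ on a mounted ball and a point $p_0\in\Gamma$. Add a joint at $x$ with unknown displacement $\xi$. For each coordinate $i$, add linkages which end in a gauge at $p$ with displacement $(\xi-U)_i\,n+P_i$ and in a gauge at $p_0$ with displacement $\xi_i\,n+P_i'$. Define $\xi$ by minimizing the energy of the $2d$ springs,
\[
\sum_{i=1}^d\Big(Y(y_p)\big((\xi-U)_i+n\cdot(P_i-u_\Sigma(p))\big)^2+Y(0)\big(\xi_i+n\cdot P_i'\big)^2\Big).
\]
As for a voltage divider, the result is
\begin{equation}\label{eq:divider}
\xi=g_p\,U+P,\qquad g_p:=\frac{Y(y_p)}{Y(y_p)+Y(0)},
\end{equation}
where $P\in\cX^d$ does not depend on $U$.
\end{description}

\begin{lemma}\label{lem:weights}
Every circuit is a rigid truss. For suitable weights, its state is as close as we please to the assigned values, uniformly on $\cH$.
\end{lemma}

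\begin{proof}
In each operation, the new elongations determine the new unknowns once the old ones are given. This proves rigidity.

Let $Q,Q'$ be sums of terms of \eqref{eq:energy} whose members together are rigid. Let $\mathcal N$ be the common kernel of the linear parts of the elongations in $Q$; it does not depend on $h$. The minimizer of $Q+tQ'$ solves
\[
DQ'(X)=0\ \text{ on }\mathcal N,\qquad DQ(X)+t\,DQ'(X)=0\ \text{ on }\mathcal N^\perp .
\]
This linear system is continuous in $(h,t)\in\cH\times[0,1]$, and it is also invertible at $t=0$. As $t\to0$, the minimizer thus converges uniformly to the minimizer of $Q'$ among the minimizers of $Q$.

We now use induction on the operations. Give the new bars the weight $1$ and the new springs the weight $t'$. Regard the old unknowns as parameters in a compact set. As $t'\to0$, the minimizer of the new energy tends to the values assigned by the operation, and these depend continuously on the old unknowns. Fix a small $t'$ and multiply all new weights by $t$. As $t\to0$, the old unknowns tend to the state of the old truss, while the new ones minimize the new energy.
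\end{proof}

\subsection{Density of circuits}

We divide $\cB$ into \emph{tiles}, which will fill $\omega$, and \emph{sensors}. Consider a circuit in which exactly the sensors are mounted. For $x\in G$, let $\cU_x\subset\cX^d$ be the set of displacements of joints at $x$ in extensions of this circuit by tripods and dividers. It is nonempty by Lemma~\ref{lem:lever}. Several extensions can be carried out one after the other without changing their values. We define
\[
V:=\{c\cdot(U-U'):\ c\in\mR^d,\ x\in G,\ U,U'\in\cU_x\}\subset\cX .
\]
The unwanted terms $P$ disappear from these differences.

\begin{lemma}\label{lem:module}
\begin{enumerate}
\item[\rm(i)] $V$ is a vector space, and $\cU_x+V^d=\cU_x$ for all $x\in G$.
\item[\rm(ii)] $g_pV\subset V$ for every point $p$ on the boundary of a sensor.
\item[\rm(iii)] If $T_B[h]$ has no zero in $\overline B$ for some sensor $B$, then $f(h)\ne0$ for some $f\in V$.
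\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:lever}, there is a fixed $P$ such that $\cU_x$ is closed under the operation $\Psi(U,U',W):=U-U'+W+P$. Hence it is closed under
\[
\Psi\big(U,\Psi(U',U',U'),W\big)=U-U'+W .
\]
Let $U,U'\in\cU_{x'}$ and let $M$ be a matrix. Two copies of one linkage give $MU+P_M\in\cU_x$ and $MU'+P_M\in\cU_x$ with the same $P_M$. Thus $W+M(U-U')\in\cU_x$ for all $W\in\cU_x$. Matrices of rank one show that $W+cf\in\cU_x$ for all $c\in\mR^d$ and $f\in V$. Repeating this proves (i).

(ii) Apply two copies of one divider to $U$ and $U'$, and subtract the results \eqref{eq:divider}.

(iii) Suppose that all $f\in V$ vanish at $h$. Then $W(x):=U(h)$ does not depend on the choice of $U\in\cU_x$. Put $W:=u_\Sigma$ on $\Gamma$ and on the boundaries of the sensors. Let $[x',x]$ be a possible bar with direction $\bt$, where $x\in G$ and $x'$ is not on a tile. It is part of some tripod at $x$, whence
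\begin{equation}\label{eq:W}
\bt\cdot\big(W(x)-W(x')\big)=\int_{[x',x]}a(\bar h).
\end{equation}
Using $d$ independent directions, we infer that $W$ is continuous in $G$ and tends to zero on $\Gamma$. Moreover, $e(W)=a(\bar h)\Id$ in the sense of distributions.

We claim that $W=0$ in $G$. If $d=2$, then $W$ is holomorphic and vanishes on a boundary segment, which proves the claim. If $d=3$, then $W$ is a conformal Killing field on a connected set, and therefore a polynomial of degree at most two. With $\Gamma\subset\{x_3=0\}$, we get $W=x_3q$ for an affine field $q$. The symmetric part of $q\otimes n$ is a multiple of $\Id$ only if $q=0$. Thus $q=0$ on $\Gamma$ and $W=x_3^2c$, and the same argument gives $c=0$.

It follows that $a(\bar h)=0$ in $G$. Now \eqref{eq:W} shows that $v_B[h]+R_B=0$ on the boundary of each sensor. Hence $\int_B\dv v_B[h]=0$, which contradicts Lemma~\ref{lem:free}.
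\end{proof}

We call a truss \emph{connected} if its members connect all its balls, joints and gauges with each other.

\begin{proposition}\label{prop:truss}
Let $Y$ be strictly monotone, let $U\in C(\cH\times\overline\omega;\mR^d)$ satisfy $U(0,\cdot)=0$, and let $\varepsilon>0$. There is a rigid, connected, weighted truss on a family of arbitrarily small balls with the following properties. The tiles lie in $\omega$ and cover it up to volume $\varepsilon$. The sensors have total volume less than $\varepsilon$. On each tile $B$, the state satisfies
\[
|v_B[h]+R_B[h]-U(h,\cdot)|\le C\varepsilon\quad\text{for all }h\in\cH,
\]
where $C$ depends only on $d$ and the material.
\end{proposition}

\begin{proof}
Each new sensor hides a part of the history and obstructs bars. The order of the following four steps takes care of this.

\emph{Step 1.} Choose $r_1\le\min\{r_0,\varepsilon\}$ so small that $|U(h,x)-U(h',x')|<\varepsilon$ whenever $|x-x'|\le r_1$ and $|h-h'|_S=0$ for a set $S$ which has distance at most $r_1$ from every point of $\Dbox$. This is possible by equicontinuity. All balls will have radii at most $r_1$.

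Choose the tiles by Vitali's covering theorem, and fix their mounting segments $[p_i,x_i]$. Build linkages without inputs which provide a joint at each $x_i$, and call its displacement $W_i$. By \eqref{eq:mount}, we would get $R_B=U(h,x_B)$ if we mounted $B$ on joints with the displacements
\[
U_i^*(h):=U(h,x_B)+v_B[h](p_i)+\theta_i(h)\bt_i .
\]
Let $\Phi\in\cX$ run through the finitely many components of all the fields $U_i^*-W_i$.

New sensors will always avoid the mounting segments and the bars built so far. All values in a circuit depend only on the restriction of $h$ to the current set $\overline G$, and so do $v_B[h]$ and $\theta_i$. At every stage, we therefore have
\begin{equation}\label{eq:star}
|h-h'|_G=0\quad\Longrightarrow\quad|\Phi(h)-\Phi(h')|<\varepsilon .
\end{equation}

\emph{Step 2.} By \eqref{eq:star} and compactness, $|h|_G$ has a positive lower bound on the set $\cH_1:=\{h:\max_\Phi|\Phi(h)|\ge\varepsilon\}$. Apply Lemma~\ref{lem:sep} with $h'=0$ and with $S$ equal to $G$ minus the segments. Note that $|\cdot|_S=|\cdot|_G$. We add the resulting balls as sensors and mount them on linkages without inputs.

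By Lemma~\ref{lem:module}(iii) and compactness, there are $f_1,\dots,f_N\in V$ without a common zero in $\cH_1$. We extend the circuit such that it contains the joints which define these functions. For a small $t>0$, the continuous functions $\varphi_l:=\Phi f_l/(t+\sum_{i}f_i^2)$ satisfy
\[
\Big|\Phi-\sum_l\varphi_lf_l\Big|=\frac{t\,|\Phi|}{t+\sum_if_i^2}\le\varepsilon\quad\text{on }\cH .
\]

\emph{Step 3.} Let $G_1$ be the current set $G$. If $|h-h'|_{G_1}=0$, then $f_l(h)=f_l(h')$, and \eqref{eq:star} gives
\begin{equation}\label{eq:local}
\Big|\Phi(h')-\sum_l\varphi_l(h)f_l(h')\Big|<2\varepsilon .
\end{equation}
By compactness, \eqref{eq:local} still holds if $|h-h'|_{G_1}<\gamma$ for some $\gamma>0$. We add and mount a second family of sensors, given by Lemma~\ref{lem:sep} for this $\gamma$. The new space $V$ still contains the $f_l$.

Choose one point $p$ on each new sensor, and collect the functions $g_p$ in a vector $g$. Since $Y$ is injective, $g(h)=g(h')$ implies $|h-h'|_{G_1}<\gamma$. We now use the localization argument for modules, compare \cite{Nach}. By \eqref{eq:local}, $\Phi$ is within $2\varepsilon$ of an element of $V$ on each fiber of $g$. By compactness, the same element works on all nearby fibers. A partition of unity $(\psi_i)$ on $g(\cH)$ thus yields $f^i\in V$ with $|\Phi-\sum_i\psi_i(g)f^i|<2\varepsilon$ on $\cH$. By Weierstrass' theorem, we may replace the $\psi_i$ by polynomials. The sum then belongs to $V$ by Lemma~\ref{lem:module}(ii).

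\emph{Step 4.} By Step 3 and Lemma~\ref{lem:module}(i), some extension has joints at the points $x_i$ with displacements $U_i$ such that $|U_i-U_i^*|\le2\sqrt d\,\varepsilon$. We mount the tiles on them. As \eqref{eq:mount} is scale invariant, we obtain $|R_B-U(h,x_B)|\le C\varepsilon$ on each tile. Furthermore, $|v_B[h]|\le C\varepsilon$ by Lemma~\ref{lem:free}, and $|U(h,x_B)-U(h,\cdot)|<\varepsilon$ on $B$.

To make the truss connected, we add a linkage which sums the displacements of all joints, omitting new nodes which are not needed for its last node. Lemma~\ref{lem:weights} finally provides the weights.
\end{proof}

\section{Realization by domains}\label{sec:domain}

Throughout this section, we fix a rigid, connected, weighted truss.

\subsection{Construction of the domain}

The state of the truss depends continuously on the positions of the nodes, uniformly in $h$. We give each bar its own copy of its anchor, and move the anchors and gauges slightly along $\Sigma$ to distinct positions. Since every bar contains a joint, a generic small perturbation of the joints then makes all nodes distinct and ensures that bars meet only at common nodes. The only exception occurs for $d=2$, where pairs of bars may cross transversally. As in \cite{MS,GMO}, we insert a joint at each crossing and keep the weights. The two axial displacements of this joint are independent, and minimizing \eqref{eq:energy} over them restores the energies of the undivided bars. Hence the other unknowns do not change.

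Let $\eta\in(0,1/2)$ be fixed and let $\delta>0$ be small. We put $s:=\delta^{d-1}$ and $\ell:=\delta^{3/2}$. The domain $D_\delta$ is the union of the balls in $\cB$ and of the following balls and circular cylinders (rectangles if $d=2$).
\begin{itemize}
\item A joint becomes a ball of radius $\Lambda\delta$ around its position. A gauge at $p$ becomes a ball of radius $\Lambda\delta$ around $p+(\ell+\Lambda\delta)n$, called its \emph{head}.
\item A bar $m$ becomes a cylinder of cross-sectional area $A_ms$. Its axis joins the centers of the corresponding balls, or one center and the anchor.
\item A spring $m$ at $p$ becomes a shallow stand. Its \emph{apex} is a ball of radius $\Lambda(s\ell)^{1/(d-1)}$ around $p+\eta\ell n$. Let $\mathbf t_1,\dots,\mathbf t_d$ be unit tangent vectors at $p$ with sum zero. The \emph{legs} are $d$ cylinders of area $A_ms\ell/(d\eta^2)$. They join the center of the apex to the points of $\Sigma$ nearest to $p+\ell\mathbf t_i$. The \emph{neck} is a cylinder of area $A_ms\ell/\eta$ which joins the apex to the head along $n$.
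\end{itemize}
The cylinders are continued into the balls and cut off at $\Gamma$. We choose $\Lambda=\Lambda(\eta)$ so large that their closures are disjoint outside the balls. For small $\delta$, all surfaces meet transversally, and $D_\delta$ is admissible. The added volume tends to zero. The balls of the joints, the heads and the apexes are called \emph{hubs}.

Let $w$ be the radius of a cylinder and $\mathfrak a$ its area. Its \emph{shaft} $Z$ is the straight piece which remains outside the balls after a length $Cw$ has been removed at both ends, so that its lateral surface lies in $\GR$. Let $L$ be the length of $Z$. As $\delta\to0$, the number $\kappa:=\mathfrak a/(sL)$ tends to $A_m/|m|$ for a bar, and to
\begin{equation}\label{eq:kappa}
\kappa_{\rm leg}=\frac{A_m}{d\eta^2\sqrt{1+\eta^2}},\qquad\kappa_{\rm neck}=\frac{A_m}{\eta(1-\eta)}
\end{equation}
for legs and necks. The legs thus conduct heat much better than the neck. Being shallow, they nevertheless account for nearly all the compliance of the stand. The scales are such that
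\begin{equation}\label{eq:scales}
w^{2-d}s\le Cw/L=O(\delta^{1/4})\ \text{ for all cylinders},\qquad \ell^2/w=O(\delta^{1/2})\ \text{ for legs and necks}.
\end{equation}

We shall use the following standard estimate. Let $Q$ be one of the balls and $f\in H^1(Q)$. Let $S$ be a $(d-1)$-dimensional disc of radius $w$ in $Q$, or a set $Q\cap B_{Cw}(q)$ with $q\in\overline Q$. Then
\begin{equation}\label{eq:chain}
\mean{|f-\mean fQ|^2}{S}\le Cw^{2-d}\,|\log w|\int_Q|\nabla f|^2 .
\end{equation}
It follows from the trace inequality at scale $w$ and from Poincar\'e's inequality on the dyadic scales between $w$ and the radius of $Q$.

\subsection{Convergence of the temperature}

\begin{lemma}\label{lem:temp}
Let $\delta\to0$ and $h_\delta\to h$ in $\cH$, and put $T_\delta:=T_{D_\delta}[h_\delta]$. Then:
\begin{enumerate}
\item[\rm(a)] $T_\delta\to T_B[h]$ uniformly on each $B\in\cB$.
\item[\rm(b)] $\mean{|T_\delta-\bar h|^2}{Z}\to0$ on the shaft of each bar.
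\item[\rm(c)] $\limsup\mean{|T_\delta-y_p|^2}{Z}\le C\eta$ on the shaft of each leg of a gauge at $p$, where $C$ does not depend on $\eta$ or $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_\delta$ and $z_B$ be the time-dependent solutions, transformed by $K$, for $(D_\delta,h_\delta)$ and $(B,h)$. Let $H$ be the length of the interval $K(I)$.

\emph{Step 1.} The surface area of $D_\delta$ is bounded. Testing with $z_\delta$ thus bounds $\nabla z_\delta$ in $L^2((0,t_f)\times D_\delta)$. Let $0\le\varphi\le1$ vanish near the finitely many nodes on $\partial B$. Then \eqref{eq:kato} gives, for small $\delta$,
\[
\sup_t\int_B|b(z_\delta)-b(z_B)|\,\varphi\le C\|\nabla\varphi\|_{L^2(B)}+C\|h_\delta-h\|_\infty .
\]
Points have zero capacity, so we may let $\varphi\to1$ in $H^1(B)$. Together with the H\"older estimates, this shows that $z_\delta\to z_B$ uniformly on $[0,t_f]\times\overline B$ away from the nodes.

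\emph{Step 2.} Let $p\in\partial B$ be a node, and let $\varepsilon>0$. We form a set $N$ from $B\cap B_\varrho(p)$ and an appendage. For an anchor, the appendage is the bar up to the cross-section $S_1$ at distance $\sqrt\delta$ from $p$. For a gauge, it consists of the legs, the apex and the neck up to the last cross-section $S_1$ of its shaft. Let $S_0=B\cap\partial B_\varrho(p)$, and let $S_2$ be the free surface of the appendage. For a gauge on $\Gamma$, the set $N$ is just the appendage, $S_0=\partial N\cap\Gamma$, and $z_B$ is replaced by zero.

Let $\chi$ minimize
\[
\int_N|\nabla\chi|^2+M'\int_{S_2}(1-\chi)^2\qquad\text{subject to }\chi=0\text{ on }S_0,\quad\chi=1\text{ on }S_1 .
\]
Then $\chi$ is harmonic and $0\le\chi\le1$. Its normal derivative is $M'(1-\chi)$ on $S_2$ and zero on the free part of $\partial B$. Take a Lipschitz function $\psi$ with $2\varepsilon\le\psi-z_B(\cdot,p)\le3\varepsilon$, and define
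\[
\bar z:=\psi(t)+M\phi(x)+2H\chi(x),\qquad\phi(x):=3\varrho+2n(p)\cdot(x-p)-|x-p|^2 .
\]
For small $\varrho$, we have $0\le\phi\le5\varrho$, $|\nabla\phi|\le4$ and $-\Delta\phi=2d$ in $N$, as well as $\partial_n\phi\ge1$ on $\partial B\cap B_\varrho(p)$.

We first choose $M\ge\beta|I|$ so large that $\partial_tb(\bar z)-\Delta\bar z\ge0$. Next, we choose $M'$ with $HM'\ge4M+\beta|I|$. Then the normal derivative of $\bar z$ is at least $\beta|I|$ on the free boundary wherever $\chi<1/2$, while $\bar z\ge z_\delta$ wherever $\chi\ge1/2$. Finally, we choose $\varrho$ such that $5M\varrho\le\varepsilon$, such that $z_B(t,\cdot)$ oscillates by at most $\varepsilon$ on $B\cap B_\varrho(p)$, and such that $\overline{B_\varrho(p)}$ contains no other node. By Step 1, $z_\delta\le\bar z$ on $S_0$ for small $\delta$. The comparison principle and the symmetric lower barrier yield
\begin{equation}\label{eq:barrier}
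|z_\delta(t,x)-z_B(t,p)|\le4\varepsilon+2H\chi(x)\quad\text{on }[0,t_f]\times N .
\end{equation}

\emph{Step 3.} We compare $\chi$ with the function which rises linearly along the piece of shaft that ends at $S_1$, and which vanishes elsewhere. The area of $S_2$ is $O(\delta^{d-3/2})$ for an anchor, and it is $O(s\ell^2/w)=o(s)$ for a gauge. In the two cases, we find
\[
\int_N|\nabla\chi|^2\le C\delta^{d-3/2}\qquad\text{and}\qquad\int_N|\nabla\chi|^2\le(\kappa_{\rm neck}+o(1))\,s,
\]
respectively. In both cases, $w^{2-d}|\log w|\int_N|\nabla\chi|^2\to0$.

Let $q$ be a point where the axis of the bar or of a leg meets $\partial B$. After scaling by $1/w$, the junctions $N\cap B_{Cw}(q)$ are uniformly Lipschitz. Extend $\chi$ by zero to $B$. Then \eqref{eq:chain} and Poincar\'e's inequality show that the mean of $\chi^2$ over each junction tends to zero. The local maximum estimate for harmonic functions with bounded Neumann data bounds $\chi$ on a smaller junction by $C\mean{\chi^2}{N\cap B_{Cw}(q)}^{1/2}+CM'w$. Hence $\chi\to0$ uniformly on the junctions and, by the maximum principle, on $B\cap B_\varrho(p)$. Together with \eqref{eq:barrier} and Step 1, this proves (a).

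Integrating along a leg from its foot, where $\chi$ is extended by zero if the foot is on $\Gamma$, we get
\[
\mean{\chi^2}{Z}\le o(1)+\frac{2L(1+o(1))}{\mathfrak a}\int_N|\nabla\chi|^2\le\frac{2\kappa_{\rm neck}}{\kappa_{\rm leg}}+o(1).
\]
Since $\varepsilon$ is arbitrary, (c) follows from \eqref{eq:kappa} and \eqref{eq:barrier}.

\emph{Step 4.} Use coordinates $(x_1,x')$ along a bar, centered at an interior point of its axis. Take $\psi$ as in the proof of Lemma~\ref{lem:track}, for $h_\delta$ and this point. On the piece $|x_1|<\varrho$ of the shaft, consider
\[
\bar z=K(\psi(t))+Hx_1^2/\varrho^2+M\big(w^2-|x'|^2\big).
\]
This function dominates $z_\delta$ at both ends. It is a supersolution if first $\varrho$ is chosen small, then $M$ large, and then $\delta$ small. With the symmetric lower barrier, we obtain $T_\delta-\bar h\to0$ uniformly on the central cross-section. Dominated convergence gives (b).
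\end{proof}

\subsection{Convergence of the displacement}

\begin{proposition}\label{prop:domain}
There is a constant $C$, independent of $\eta$, such that
\[
\limsup_{\delta\to0}\ \sup_{h\in\cH}\big\|u_{D_\delta}[h]-v_B[h]-R_B[h]\big\|_{H^1(B)}\le C\sqrt\eta\quad\text{for all }B\in\cB .
\]
Moreover, uniformly in $h$, the stress differs by $o(1)$ in $L^2(D_\delta)$ from the field which equals $\sigma(T_B[h],v_B[h])$ on each $B\in\cB$ and vanishes elsewhere.
\end{proposition}

\begin{proof}
By compactness, it suffices to consider $\delta\to0$ and $h_\delta\to h$, and we may pass to subsequences. We write $u=u_{D_\delta}[h_\delta]$ and $\sigma=\sigma(T_\delta,u)$. Terms $o(1)$ may depend on $\eta$, but the constants in \eqref{eq:apriori} and in the terms $O(\eta^{1/2})$ and $O(\eta^{3/2})$ below do not.

\emph{Step 1.} We first bound the energy. By Lemmas~\ref{lem:free} and \ref{lem:temp}(a), $v^\delta_B:=v_B(T_\delta)$ tends to $v_B[h]$ in $W^{1,8}(B)^d$. Let $\sigma^0$ equal $\sigma(T_\delta,v_B^\delta)$ on each $B\in\cB$ and zero elsewhere. Then $\int\sigma^0:e(\varphi)=0$ for all $\varphi\in H^1(D_\delta)^d$.

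We define a comparison field $\bar u$. On $B$, we take $v_B^\delta$ and modify it by a cutoff at scale $\delta$, so that it equals $v_B^\delta(p)$ on $B\cap B_{C\delta}(p)$ for each node $p\in\partial B$. By Morrey's inequality, the squared $H^1$-norm of this modification is $O(\delta^{3d/4})=o(s)$. On the stand and the head of a gauge at $p$, we let $\bar u$ be the same constant, or zero if $p\in\Gamma$. On the joints and at $\Gamma$, we put $\bar u=0$. Along the shafts of the bars, we interpolate linearly between these constants. The bars have volume $O(s)$, whereas the hubs and stands have volume $o(s)$. Hence $\|\sigma(T_\delta,\bar u)-\sigma^0\|_{L^2}^2\le(C+o(1))s$. Since $\sigma-\sigma^0$ is orthogonal to $e(u-\bar u)$, we conclude that
\begin{equation}\label{eq:apriori}
\|\sigma-\sigma^0\|^2_{L^2(D_\delta)}+\|e(u-\bar u)\|_{L^2(D_\delta)}^2\le(C+o(1))\,s .
\end{equation}
This already proves the claim about the stress.

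\emph{Step 2.} Let $R_B^\delta$ be the $L^2$-projection of $u-\bar u$ onto the rigid motions of $B$. Korn's inequality gives $u-v_B^\delta-R_B^\delta\to0$ in $H^1(B)^d$. For a hub, let $\xi^\delta$ be the mean of $u$. The $R_B^\delta$ and the $\xi^\delta$ of the joints and heads form a vector $X^\delta$ of unknowns of the truss. It remains to show that $\limsup|X^\delta-X[h]|\le C\sqrt\eta$.

Consider a cylinder, and use coordinates in which its direction $\bt$ is the first axis. Prolong its shaft by $O(w)$ at both ends, so that the terminal discs lie inside the adjacent balls, or beyond $\Gamma$ where we put $u=0$. The difference of the means of $u\cdot\bt$ over these discs is $\mathfrak a^{-1}$ times the integral of $e_{11}(u)$ between them. Since $\bar u$ is constant on the two added pieces, \eqref{eq:apriori} shows that these pieces contribute $O((ws/\mathfrak a)^{1/2})=o(1)$.

Korn's inequality on balls is scale invariant. By \eqref{eq:chain}, \eqref{eq:apriori} and \eqref{eq:scales}, we may therefore replace $u-\bar u$ on each disc by its projection onto the rigid motions of the ball, with an error $o(1)$. For a rigid motion $R$, the mean of $R\cdot\bt$ over a cross-section equals its value at any point of the axis. We obtain
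\begin{equation}\label{eq:compat}
\Delta^\delta:=L\,\mean{e_{11}(u)}{Z}=\bt\cdot(\xi_+-\xi_-)+o(1)\big(1+|X^\delta|\big).
\end{equation}
Here, $\xi_\pm$ stands for $\xi^\delta$ at a hub, for $v_B[h](p)+R_B^\delta(p)$ at an end near a node $p\in\partial B$, and for zero at $\Gamma$.

\emph{Step 3.} On a shaft, put $\hat\sigma:=\mathfrak a\sigma/s$. Then $\mean{|\hat\sigma|^2}{Z}\le(C+o(1))\kappa$ by \eqref{eq:apriori}. Let $\varphi\in C_c^\infty(0,1)$, where $0<x_1<L$ on $Z$. For $j\ge2$, we test \eqref{eq:elast} with the field whose only nonzero component is the $i$-th one, equal to $\varphi(x_1/L)\,x_j$. This gives $\mean{\hat\sigma_{ij}\varphi}{Z}=O(w/L)$. Testing with $\varphi(x_1/L)\bt$ gives $\mean{\hat\sigma_{11}\varphi'}{Z}=0$. Along a subsequence, the cross-sectional means of $\hat\sigma$ thus converge weakly in $L^2(0,1)$ to $N\,\bt\otimes\bt$, with a constant axial force $N$ such that $|N|\le C\sqrt\kappa$.

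The constitutive law reads
\[
\Delta^\delta=L\,\mean{a(T_\delta)}{Z}+\kappa^{-1}\mean{(\mC(T_\delta)^{-1}\hat\sigma)_{11}}{Z}.
\]
So we may assume that $\Delta^\delta\to\Delta$. Lemma~\ref{lem:temp}(b), (c) and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:laws}
\Delta_{\rm bar}=\theta_m+\frac{N F_m}{A_m},\qquad
\Delta_{\rm leg}=\frac{N}{\kappa_{\rm leg}Y(y_p)}+O(\eta^{3/2}),\qquad
\Delta_{\rm neck}=O(\eta^{1/2}).
\end{equation}

\emph{Step 4.} Prescribe a virtual rigid motion on each $B\in\cB$, a virtual translation on each hub, and zero at $\Gamma$. Continue these fields up to the shafts, and interpolate linearly along the shafts. We test \eqref{eq:elast} with the resulting field, divide by $s$ and pass to the limit. By Step 3, the sum over all cylinders of $N$ times the virtual elongation vanishes.

Consider a spring $m$. Its legs have the limit directions $\bt_i=(\eta n-\mathbf t_i)/\sqrt{1+\eta^2}$ and the forces $N_i$. Let $N_m$ be the force in its neck. Moving only the apex gives $\sum_iN_i\bt_i=N_mn$, that is,
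\[
N_i=N_m\sqrt{1+\eta^2}/(d\eta).
\]
Since $|N_i|\le C/\eta$, it follows that $|N_m|\le C$. Next, we let each apex move with the surface point below it, so that the legs have no virtual elongation. This gives the equilibrium equations of the truss,
\begin{equation}\label{eq:equil}
\sum_mN_m\,D\Delta_m=0,
\end{equation}
where $D\Delta_m$ is the linear part of $X\mapsto\Delta_m$.

We have $n=\sum_ic_i\bt_i$ with $c_i=\sqrt{1+\eta^2}/(d\eta)$. For $\delta>0$, the same identity holds for the actual directions of the legs, with coefficients $c_i+o(1)$. We combine the relations \eqref{eq:compat} for the legs with these coefficients and add the one for the neck. The displacement of the apex cancels. Up to $o(1)(1+|X^\delta|)$, the elongation $\Delta_m(X^\delta)$ of the spring therefore equals
\[
\sum_ic_i\Delta_{{\rm leg},i}+\Delta_{\rm neck}
=\frac{(1+\eta^2)^{3/2}N_m}{A_mY(y_p)}+O(\eta^{1/2})
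=\frac{N_mF_m}{A_m}+O(\eta^{1/2}),
\]
where we used \eqref{eq:kappa} and \eqref{eq:laws}. For all members, we have thus shown that
\[
\Delta_m(X^\delta)=\theta_m+N_mF_m/A_m+O(\eta^{1/2})+o(1)\big(1+|X^\delta|\big).
\]
By rigidity, $X^\delta$ is bounded. In view of \eqref{eq:equil}, every limit point satisfies the Euler equation of \eqref{eq:energy} up to $O(\eta^{1/2})$. This linear equation is invertible uniformly in $h$, whence $\limsup|X^\delta-X[h]|\le C\sqrt\eta$.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Necessity follows from \eqref{eq:causal} by letting $\varepsilon\to0$ in \eqref{eq:attain}.

For the converse, note that $(\Tex,t)\mapsto h_t$ is a continuous map of a compact space onto $\cH$. Hence $U$ induces a continuous function on $\cH\times\overline\omega$ which vanishes at $h=0$. We take the truss of Proposition~\ref{prop:truss}, with a sufficiently small tolerance, and let $\omega'$ be the union of its tiles. Choosing first $\eta$ and then $\delta$ small, Proposition~\ref{prop:domain} gives \eqref{eq:attain} for $D=D_\delta$.

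If the balls are small enough, Lemmas~\ref{lem:track} and \ref{lem:free} show that $T_B[h]-\bar h$ and the mean squares of $\sigma(T_B[h],v_B[h])$ are uniformly small. Thus \eqref{eq:extra} follows from Lemma~\ref{lem:temp}(a) and Proposition~\ref{prop:domain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Let $D$ be admissible. Extend $u_D[h]$ by zero and mollify it in $x$. For each $x$, the result belongs to $\cX^d$ as a function of $h$, so that its cost is at least $\int_Dj_*$. Dominated convergence gives $J(D)\ge\int_Dj_*$.

Conversely, let $(U_i)$ be dense in $\cX^d$, and let $j_i(x)$ be the cost density of $U_i$. The $j_i$ are continuous and uniformly bounded, and $j_*=\inf_ij_i$. Let $|\omega|\le\tau$ and $\varepsilon>0$. Split $\omega$ according to the first index with $j_i<j_*+\varepsilon$, and approximate finitely many of the parts in measure by unions of balls. This gives finitely many balls $\omega_l$ with disjoint closures in $\Dbox$ and total volume less than $\tau$, as well as indices $i_l$, such that
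\[
\sum_l\int_{\omega_l}j_{i_l}\le\int_\omega j_*+C\varepsilon .
\]
Apply Theorem~\ref{th:main} on $\bigcup_l\omega_l$ to the law which equals $U_{i_l}(h_t)$ on $\omega_l$. As the tolerance tends to zero, the resulting domains satisfy $|D|\le\tau$ and any given positive bound on the stress. Since $j$ is bounded and continuous, their costs tend to the left-hand side above.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have characterized the continuous thermal responses which can be approximated by unloaded bodies of one material whose tensile modulus is strictly monotone in the temperature. Causality, time invariance and the state of rest are the only restrictions. For bounded displacement objectives, an optimized passive shape is therefore as good as an ideal controller. An arbitrarily weak temperature dependence can change the optimal value by a fixed amount, so a model with constant parameters can be justified for such problems only under additional constraints on the design.

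The result is qualitative and belongs to linearized elasticity. We give no bound on the complexity of the domains, and none on the displacement in the small set $D\setminus\omega'$. It remains open which responses are attainable under a prescribed bound on the compliance, compare Remark~\ref{rem:loads}, and whether piecewise analyticity of the cycles can be dropped.

\end{document}
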